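\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}[remark]{Example}
\let\hat\widehat
\let\tilde\widetilde
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{{\sf Var}}
\newcommand{\Cov}{{\sf Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dto}{\xrightarrow{d}}

\title{Full efficiency gain with many parameters\\
and an arbitrarily small target sample}
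\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen (2026) showed that the full-likelihood (FL) estimator learns some
parameters of a rare target population at the rate of a large, biased auxiliary
sample. That theorem concerns a fixed exponential family, a conjugate odds model
and a target sample size $n_0\to\infty$. We remove these three restrictions
without changing the estimator. With $p$ parameters and $n$ observations in
total, the FL estimator is asymptotically normal with the Cram\'er--Rao variance,
around a nonrandom center, up to $p=o(n)$. For contrasts that the auxiliary
sample identifies, $n_0$ may be as small as one, provided that the unidentified
dimension and a target likelihood ratio statistic are $o_P(\sqrt n)$. For these
contrasts the center is correct when $p^2=o(n)$, and under a variance bound for
quadratic forms it is correct when $p=o(n)$. Each threshold on $p$ is sharp. In a
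weakly coupled Ising model on $N$ nodes, every edge has the full efficiency gain
when $N^2=o(n)$, for every $n_0$ and without sparsity. This order is also sharp.
\end{abstract}

\section{Introduction}

A study of a rare subpopulation may have a few dozen subjects, while a registry
collected under a different selection rule has millions. The full-likelihood (FL)
method combines the two by fitting the target distribution and the selection odds
together. Chen \cite[Theorem 2]{chen} analyzed this method for an exponential
family whose sufficient statistics include the features of the odds model. Write
$n_0$ and $n_1$ for the target and auxiliary sample sizes, and $n=n_0+n_1$. For
a fixed model, as $n_0\to\infty$ and $n_0/n_1\to0$, the parameters that the odds
leave untouched are asymptotically normal at the rate $n^{-1/2}$. Chen calls this
the \emph{full efficiency gain}. The other parameters are asymptotically normal
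at the rate $n_0^{-1/2}$.

A large registry is most useful when the model is too rich to be fitted on the
target sample. A limit in which the model is fixed and $n_0$ diverges does not
describe that case. We therefore ask:
\begin{quote}
\emph{How many parameters can the model have, and how small can the target sample
be, before the FL estimator loses the full efficiency gain?}
\end{quote}

\subsection{Motivating example: Ising-logistic model}\label{sec:motiv}

Let $x\in\{-1,1\}^N$, and let $A=0$ and $A=1$ label the target and auxiliary
populations. Example 2 of \cite{chen} is the model
\begin{equation}\label{eq:ising}
p(x|A=0)\propto\exp\Big(\sum_j h_jx_j+\sum_{j<l}J_{jl}x_jx_l\Big),\qquad
\log\frac{P(A=1|x)}{P(A=0|x)}=\alpha+\beta^Tx .
\end{equation}
Take $N=100$ and $n_0=10$. Only the ten target observations can separate $h$ from
$\beta$. Some node is likely to be constant among them, and then the estimate of
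its main effect is infinite. So the log-likelihood is far from quadratic. The
model also has about $N^2/2$ parameters. Even with a single sample, the classical
condition of Portnoy \cite{portnoy} for normality would require $n\gg N^4$.

We show that, under weak coupling, each $\hat J_{jl}$ is nevertheless
asymptotically normal and efficient once $n\gg N^2$, whatever the value of $n_0$.

\subsection{Related work and main contributions}

\emph{Related work.}
The closest result is \cite[Theorem 2]{chen}. Zhang and Chen \cite{zhang} obtain
parametric efficiency at the rate of the small sample in a density ratio model,
and Radchenko \cite{radchenko} studies M-estimators with several rates. All three
papers keep the dimension fixed.

For one sample from an exponential family, Portnoy \cite{portnoy} proved
normality of the maximum likelihood estimator (MLE) when $p^2/n\to0$, and showed
that this condition can be necessary. Andresen and Spokoiny \cite{andresen} study
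the critical dimension of the profile MLE. Their method approximates the
log-likelihood by a quadratic in the nuisance directions as well, which is not
possible here for small $n_0$. Larger dimensions have been reached by
\emph{modifying} the estimator. Koltchinskii and Li \cite{kl} allow
$p\le n^a$ with $a<1$, and Chang and Kuchibhotla \cite{chang} allow
$p\log^2n=o(n)$ for analytic functionals. Both treat one sample and use sample
splitting with higher-order corrections. Normality of an uncorrected estimator
around a biased center is known in robust regression \cite{mammen} and for
Gaussian spectral projectors \cite{klounici}.

\emph{Main contributions.}
\begin{itemize}
\item We prove normality with the efficient variance up to $p=o(n)$, without
conjugacy. For the parameters with the fast rate, $n_0$ need not diverge and the
odds model need not be consistently estimable (Theorem~\ref{thm:main}).
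\item We bound the shift of the center (Theorem~\ref{thm:shift}). This recovers
the theorem of \cite{chen} (Corollary~\ref{cor:fixed}). For log-concave families
it shows that no bias correction is needed when $p\log p=o(n)$. To our knowledge
this is new even for one sample.
\item We show that the dimension thresholds cannot be enlarged
(Proposition~\ref{prop:sharp}).
\item We prove that $N^2=o(n)$ is the sharp threshold for the edges of a weakly
coupled Ising model (Theorem~\ref{thm:ising}).
\end{itemize}

\section{Background and problem setup}

We observe $(X_i,A_i)$, $i=1,\dots,n$, and condition on the labels. We assume
$1\le n_0\le n_1$. Limits are taken as $n\to\infty$. The model, the true
parameter and $n_0$ may all change with $n$.

\subsection{The FL estimator}

As in \cite{chen}, the correctly specified model is
\[
p(x|A=0)\propto h(x)e^{\lambda^TS(x)},\qquad
\log\frac{P(A=1|x)}{P(A=0|x)}=\alpha+\beta^TT(x),
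\]
with $S\in\R^d$ and $T\in\R^k$. The conjugacy assumption (A1) of \cite{chen} says
that $S=(S_1,S_2)$ and $T=QS_2$. We do not impose it.

Let $\theta=(\lambda,\beta)\in\R^p$, where $p=d+k$. Put $U_0=(S,0)$, $U_1=(S,T)$
and $\Lambda_a(\theta)=\log\int e^{\theta^TU_a}h$. Then
$p(x|A=a)=h(x)\exp\{\theta^TU_a(x)-\Lambda_a(\theta)\}$, and the marginal log
odds of $A$ equal $\alpha+\Lambda_1(\theta)-\Lambda_0(\theta)$. Maximizing the
full likelihood over $\alpha$ therefore leaves, up to a constant,
\[
\ell(\theta)=\sum_{i=1}^n\theta^TU_{A_i}(X_i)-n_0\Lambda_0(\theta)-n_1\Lambda_1(\theta).
\]
The FL estimator $\hat\theta$ maximizes $\ell$. At the true value $\theta_*$, let
$I_a=\Cov(U_a(X)|A=a)$ and $H=n_0I_0+n_1I_1$. For a nonzero contrast $c\in\R^p$,
define
\[
\sigma_c^2=c^TH^{-1}c,\qquad
\cE_c=\frac{c^T(\hat\theta-\theta_*)}{\sigma_c},\qquad
Z_c=\frac{c^TH^{-1}\nabla\ell(\theta_*)}{\sigma_c}.
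\]
Thus $\sigma_c^2$ is the Cram\'er--Rao bound, $\cE_c$ is the standardized error,
and $Z_c$ is a sum of independent terms with mean $0$ and variance $1$.

\subsection{Fast and slow contrasts}

The auxiliary distribution is constant along $\mathbb S=\ker I_1$. Let
$r=\dim\mathbb S$. This is the dimension of the intersection of the spans of $S$
and $T$, modulo constants. We call $c$ \emph{fast} if $c\perp\mathbb S$. Since
$\sigma_c^2=\sup_v(c^Tv)^2/v^THv$, a fast contrast has
$\sigma_c^2\le c^TI_1^+c/n_1$, where $I_1^+$ is the pseudoinverse. Any other
contrast has $\sigma_c^2\ge(c^Ts)^2/(n_0s^TI_0s)>0$ for some $s\in\mathbb S$.

When $n_0$ is small, the supremum of $\ell$ along $\mathbb S$ need not be
attained. For fast $c$, we therefore evaluate $c^T\hat\theta$ at a maximizer of
the profile likelihood $\sup_{s\in\mathbb S}\ell(\theta+s)$. This agrees with the
FL estimator whenever that exists. We also use
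\[
W=\sup_{s\in\mathbb S}\ell(\theta_*+s)-\ell(\theta_*).
\]
It is the log-likelihood ratio of an $r$-parameter exponential family, computed
from the target sample alone.

\section{Full efficiency gain in growing dimension}

\subsection{Normality with the efficient variance}

{\bf Assumptions.} The constants $K$ and $M$ below do not depend on $n$.
\begin{itemize}
\item[\bf (B0)] Each of $S$ and $T$ is affinely independent, and $\Lambda_0$ and
$\Lambda_1$ are finite near $\theta_*$.
\item[\bf (B1)] For $a=0,1$ and every $v$ with $v^TI_av\le1$,
\[
\E\big[\exp\{|v^T(U_a-\E[U_a|A=a])|/K\}\,\big|\,A=a\big]\le2 .
\]
\item[\bf (B2)] For every $v$,
$\ \min_{s\in\mathbb S}(v+s)^TI_0(v+s)\le M\,v^TI_1v$.
\end{itemize}

Assumption (B0) makes $H$ invertible. Assumption (B1) asks that standardized
linear combinations be sub-exponential. Assumption (B2) compares the information
per observation in the two samples after $\mathbb S$ is profiled out. It involves
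only covariances, so the two populations may be nearly singular to each other.

In a fixed model, (B0) implies the other two. Indeed, (B1) follows from the
finite exponential moments. Both sides of (B2) are quadratic forms on
$\R^p/\mathbb S$, and the right one is positive definite. Assumptions (A1--4) of
\cite{chen} imply (B0) when $Q$ has full row rank, which the limit law there
requires. Put
\[
\Delta=\frac pn+\frac{r+1}{n_0}.
\]

\begin{theorem}\label{thm:main}
Assume (B0--2) and $p/n\to0$. Suppose that one of the following holds:
\begin{itemize}
\item[(i)] $(r+1)/n_0\to0$, and $c$ is arbitrary;
\item[(ii)] $c$ is fast and $r+W=o_P(\sqrt n)$, and $n_0\ge1$ is arbitrary.
\end{itemize}
Then $c^T\hat\theta$ exists and is unique with probability tending to one,
$Z_c\dto N(0,1)$, and there are nonrandom numbers $b_c$ such that
\[
\cE_c=Z_c+b_c+o_P(1).
\]
Under (i), the remainder is $O_P(\sqrt\Delta)$.
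\end{theorem}

In case (i), the target sample has to be large only relative to $r$, and $p$ may
far exceed $n_0$. In case (ii), even $r$ may exceed $n_0$. No Taylor expansion
along $\mathbb S$ is available there. The proof uses concavity to show that the
target sample moves a fast contrast by an amount controlled by $W+n_0$, however
poorly $\beta$ is estimated.

\begin{remark}[The role of $W$]
If $T(X)$ is Gaussian in the target population, then $2W\sim\chi^2_r$ for every
$n_0$. For the Ising model we prove $\E W\le2N$ for every $n_0$. If the model and
$n_0$ are both fixed, (ii) asks only that $W<\infty$ almost surely. This makes
the fixed-$n_0$ claim in \cite[Remark 1]{chen} precise. Some condition is needed,
because the likelihood is unbounded when $W=\infty$. An example is the Gaussian
model with $T=(x,x^2)$ and $n_0=1$.
\end{remark}

\subsection{When the center is correct}

In the range of Theorem~\ref{thm:main}, $\cE_c\dto N(0,1)$ if and only if
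$b_c\to0$. We give one bound on $b_c$ for all families, and a much smaller one
under a further assumption. Write $|\cdot|_{\HS}$ for the Hilbert--Schmidt norm.
\begin{itemize}
\item[\bf (B3)] There is a fixed $\rho_0>0$ with the following property. Let
$a\in\{0,1\}$ and $(\theta-\theta_*)^TI_a(\theta-\theta_*)\le\rho_0^2$. Under
$\theta$ and given $A=a$, standardize $U_a$ on its affine hull to a vector
$\tilde U$ with mean zero and identity covariance. Then
$\Var(\tilde U^T\Omega\tilde U)\le L^2|\Omega|_{\HS}^2$ for every symmetric
$\Omega$. The number $L$ may depend on $n$.
\end{itemize}

\begin{theorem}\label{thm:shift}
In the setting of Theorem~\ref{thm:main}, there is $C=C(K,M)$ such that
\begin{align}
|b_c|&\le C\Big(\frac p{\sqrt n}+\frac r{\sqrt{n_0}}\Big)+o(1),\label{eq:b1}\\
|b_c|&\le CL\Big(\frac pn+\frac r{n_0}\Big)^{1/2}+o(1)
\qquad\text{if (B3) also holds.}\label{eq:b2}
\end{align}
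If $c$ is fast, the terms containing $n_0$ can be deleted from both bounds.
\end{theorem}

\begin{corollary}[Fixed dimension]\label{cor:fixed}
Fix a model satisfying (B0), and let $n_0\to\infty$ and $n_0/n_1\to0$. Let the
columns of $P_s$ be a basis of $\mathbb S$. Then
\[
\sqrt{n_0}(\hat\theta-\theta_*)\dto N\big(0,P_s(P_s^TI_0P_s)^{-1}P_s^T\big),
\]
and $\sqrt n\,c^T(\hat\theta-\theta_*)\dto N(0,c^TI_1^+c)$ for every fast $c$.
\end{corollary}

Under (A1), write $V^{(a)}_{ij}=\Cov(S_i,S_j|A=a)$. We may take
$P_s^T=(0,Q,-\Id)$, so that $P_s^TI_0P_s=QV^{(0)}_{22}Q^T$. For $c=(c_1,0,0)$,
\[
c^TI_1^+c=c_1^T\big\{V_{11}^{(1)}-V_{12}^{(1)}(V_{22}^{(1)})^{-1}V_{21}^{(1)}\big\}^{-1}c_1 .
\]
Hence Corollary~\ref{cor:fixed} contains Theorems 2 and 3 of \cite{chen}. Without
(A1), more parameters can be fast. A Gaussian target with $T(x)=|x|$ has $r=W=0$,
so Theorems~\ref{thm:main} and \ref{thm:shift} give the fast rate for its mean,
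even when $n_0=1$.

\begin{example}[Log-concave families]
Suppose that, for $a=0,1$, $U_a$ has a log-concave density on its affine hull.
Every exponential tilt then has one too. Borell's lemma \cite{borell} gives (B1)
with an absolute $K$. Klartag \cite{klartag} proved that an isotropic log-concave
vector in dimension at most $p$ satisfies $\Var f\le C\log(2p)\,\E|\nabla f|^2$
for smooth $f$. Applied to quadratic forms, this gives (B3) with
$L^2=4C\log(2p)$. So, under (B2), every contrast has $\cE_c\dto N(0,1)$ when
$\Delta\log(2p)\to0$.

An ordinary one-sample problem is the case $k=0$, in which $r=W=0$ and $M=1$. The
uncorrected MLE is then asymptotically normal and efficient when
$p\log p=o(n)$.
\end{example}

\subsection{Failure beyond the thresholds}

\begin{proposition}\label{prop:sharp}
Let $(m,\nu)$ stand for either $(p,n)$ or $(r,n_0)$. Let $n_0\to\infty$ and
$0<\kappa<\infty$. For each statement below, there are models satisfying (A1) and
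(B0--2) with absolute $K,M$, and contrasts $c$, for which it holds. The contrasts
are fast when $(m,\nu)=(p,n)$.
\begin{itemize}
\item[(a)] If $m^2/\nu\to\kappa$, then $\cE_c\dto N(-\sqrt\kappa/2,\,1)$.
\item[(b)] If $m/\nu\to\kappa$, then
$\cE_c+m/(2\sqrt\nu)\dto N\big(0,(1+\kappa/2)^2+\kappa/2\big)$.
\item[(c)] If $m/\nu\to\kappa$, then $\cE_c\dto N(\sqrt\kappa,1)$, although (B3)
holds with an absolute $L$.
\end{itemize}
\end{proposition}

Part (b) shows that neither $p/n\to0$ nor $r/n_0\to0$ can be relaxed in
Theorem~\ref{thm:main}(i), whatever center is used. Parts (a) and (c) show that
each term of \eqref{eq:b1} and of \eqref{eq:b2} is attained. Part (a) is a
two-sample form of the failure found by Portnoy \cite{portnoy}.

\section{Network recovery in the Ising model}

Model \eqref{eq:ising} has $r=N$ and $p=2N+\binom N2$, so \eqref{eq:b1} would
require $N^4=o(n)$. A bound on the shift that uses the structure of the model
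reaches the whole range $p=o(n)$. We regard $J$ as a symmetric matrix with zero
diagonal.

\begin{theorem}\label{thm:ising}
For every $\bar h<\infty$ there is $\gamma>0$ with the following property.
Suppose that the true parameters satisfy
\[
\max_j\max(|h_j|,|h_j+\beta_j|)\le\bar h,\qquad \max_j\sum_l|J_{jl}|\le\gamma .
\]
Let $c$ be the contrast that selects an edge $J_{jl}$. Then
$\sigma_c\asymp n^{-1/2}$, and:
\begin{itemize}
\item[(a)] If $N^2/n\to0$, then $(\hat J_{jl}-J_{jl})/\sigma_c\dto N(0,1)$ for
every sequence $1\le n_0\le n_1$.
\item[(b)] Let $h=\beta=0$, fix $J_{12}\in(0,\gamma]$, and let all other edges be
zero. There is $\kappa_0>0$ such that the convergence in (a) fails for
$\hat J_{12}$ whenever $N^2/n\to\kappa\in(0,\kappa_0)$ and $N/n_0\to0$.
\end{itemize}
\end{theorem}

The bias of $\hat J_{jl}$ is a sum of about $N^2/2$ second derivatives. The proof
groups them according to a partition of the complete graph into $N$ matchings,
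and shows that an entire matching contributes only $O(1/n)$. The bias is
therefore $O(N/n)$. In the setting of (b), the leading term of the standardized
bias is $(N+1)\sinh(J_{12})/\sqrt n$.

\section{Discussion}

The two sample sizes constrain different dimensions. The total size $n$ limits
$p$. The target size $n_0$ limits only $r$, and under condition (ii) it does not
constrain the fast contrasts at all. As the dimension grows, the center of the FL
estimator can fail at $p\asymp\sqrt n$, while its variance survives until
$p\asymp n$. Under (B3) with bounded $L$, and for Ising edges, the center
survives equally long.

Some questions remain. We have not shown that $r+W=o_P(\sqrt n)$ is necessary in
Theorem~\ref{thm:main}(ii). The constant $\gamma$ in Theorem~\ref{thm:ising} is
small, and we do not know whether the result holds in the whole Dobrushin regime.
We have also not treated mixtures or misspecified models.

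\appendix
\section{Proofs}

Below, $C$ denotes a constant that depends only on $K$ and $M$ and may change
from line to line. The Euclidean norm on $\mathbb C^p$ is $|\cdot|$.

\subsection{Three lemmas}

{\bf Standardization.} Let $\delta=H^{1/2}(\theta-\theta_*)$ and
\[
Y_i=H^{-1/2}\{U_{A_i}(X_i)-\E U_{A_i}(X_i)\},\qquad
\xi_a=\sum_{i:A_i=a}Y_i,\qquad \xi=\xi_0+\xi_1 .
\]
Let $Y^{(a)}$ be a generic summand of $\xi_a$. Put $B_a=\Cov(\xi_a)$, so that
$B_0+B_1=\Id$. Put $G_a(\delta)=n_a\log\E\exp(\delta^TY^{(a)})$ and $G=G_0+G_1$.
Then
\[
\ell(\theta)-\ell(\theta_*)=\xi^T\delta-G(\delta),
\]
and $G$ is strictly convex by (B0). With the unit vector $u=H^{-1/2}c/\sigma_c$,
we have $\cE_c=u^T\hat\delta$ and $Z_c=u^T\xi$.

Let $\cS=\ker B_1=H^{1/2}\mathbb S$ and $\cF=\cS^\perp$, and write $z=z_s+z_f$
accordingly. A contrast is fast exactly when $u\in\cF$. Also $Y^{(1)}\in\cF$
almost surely. Since $B_0$ is the identity on $\cS$, (B2) gives
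\begin{equation}\label{eq:B}
B_0\preceq M\frac{n_0}{n_1}B_1\ \text{ and }\ B_1\succeq\frac{\Id}{1+M}
\ \text{ on }\cF,\qquad \tr B_0\le r+Mp\frac{n_0}{n_1}.
\end{equation}
For $z\in\mathbb C^p$, define $\|z\|_a=|B_a^{1/2}z|/\sqrt{n_a}$ and
$\|z\|^2=\|z\|_0^2+\|z\|_1^2$. By \eqref{eq:B} and $n_1\ge n/2$,
\begin{equation}\label{eq:norm}
\frac{|z_s|^2}{n_0}+\frac{|z_f|^2}n\le\|z\|^2\le\frac{|z_s|^2}{n_0}+C\frac{|z_f|^2}n .
\end{equation}

\begin{lemma}[Inverting the score equation]\label{lem:inv}
There is $\rho=\rho(K,M)\in(0,1)$ such that, for complex $\delta$ with
$\|\delta\|\le2\rho$,
\begin{equation}\label{eq:third}
|D^3G_a(\delta)[v_1,v_2,v_3]|\le Cn_a\|v_1\|_a\|v_2\|_a\|v_3\|_a ,
\end{equation}
and $B_a/2\preceq\nabla^2G_a(\delta)\preceq2B_a$ if $\delta$ is real. On
$\{\|z\|<\rho\}$ there is a holomorphic map $\phi$, real on $\R^p$, with
$\nabla G(\phi(z))=z$ and $\|\phi(z)\|\le2\|z\|$. The matrix $D\phi(z)$ is
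symmetric and has operator norm at most $2$ for both $|\cdot|$ and $\|\cdot\|$.
In particular, $\hat\delta=\phi(\xi)$ when $\|\xi\|<\rho$.
\end{lemma}

\begin{proof}
Apply (B1) to the real and imaginary parts of $v$. This gives
$\E\exp\{|v^TY^{(a)}|/(2K)\}\le2$ when $\|v\|_a\le1$. For small $\|\delta\|_a$,
Jensen's inequality then gives $|\E\exp(\delta^TY^{(a)})-1|\le1/2$, so $G_a$ is
holomorphic there. The quantity $D^3G_a(\delta)[v_1,v_2,v_3]/n_a$ is a fixed
polynomial in the ratios
\[
\E\Big[e^{\delta^TY^{(a)}}\prod_{j\in\mathcal I}v_j^TY^{(a)}\Big]\Big/
\E e^{\delta^TY^{(a)}},\qquad \mathcal I\subset\{1,2,3\}.
\]
By H\"older's inequality these ratios are bounded when all $\|v_j\|_a\le1$. This
proves \eqref{eq:third}.

Integrating \eqref{eq:third} from $0$ to $\delta$ gives
$\nabla^2G_a(\delta)-B_a=B_a^{1/2}E_aB_a^{1/2}$ with $|E_a|_{\op}\le C\|\delta\|$.
We have $|B_a^{1/2}v|\le\sqrt{n_a}\|v\|$. Since $B_1$ has range $\cF$,
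\eqref{eq:norm} also gives $\|B_a^{1/2}v\|\le C|v|/\sqrt{n_a}$. Hence
$\nabla^2G(\delta)-\Id$ has operator norm at most $C\|\delta\|$ in both norms.
Choose $\rho$ so that this bound and $|E_a|_{\op}$ are at most $1/2$ for
$\|\delta\|\le2\rho$.

The map $\delta\mapsto z+\delta-\nabla G(\delta)$ is then a contraction of
$\{\|\delta\|\le2\|z\|\}$. Its fixed point $\phi(z)$ is a uniform limit of
holomorphic iterates, which are real for real $z$. Finally,
$D\phi(z)=\{\nabla^2G(\phi(z))\}^{-1}$.
\end{proof}

The next lemma is used in two cases.
\begin{itemize}
\item \emph{Case I:} we use all observations, and set $\zeta=\xi$ and
$\bar\Delta=\Delta$.
\item \emph{Case II:} we use the auxiliary observations only, and set
$\zeta=\xi_1$ and $\bar\Delta=p/n$.
\end{itemize}
Number the observations in use from $1$, and let $\zeta_i=Y_1+\dots+Y_i$, with
$\zeta_0=0$. In both cases \eqref{eq:B} and \eqref{eq:norm} give
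\begin{equation}\label{eq:mom}
\sum_i\E\|Y_i\|^2\le C\bar\Delta,\qquad \E|Y_i|^2\le C\bar\Delta,\qquad
\sum_i|\Cov(Y_i)|_{\op}\le2 .
\end{equation}
For any matrix $P$, (B1) and Minkowski's inequality give
$\E|PY_i|^4\le C(\E|PY_i|^2)^2$. Therefore
\begin{equation}\label{eq:mom2}
\sum_i\E\|Y_i\|^2|Y_i|^2\le C\bar\Delta^2,\qquad
\sum_i\E\|Y_i\|^2|Y_i|\le C\bar\Delta^{3/2}.
\end{equation}
Doob's inequality gives
\begin{equation}\label{eq:doob}
P\big(\max_i\|\zeta_i\|>t\big)\le C\bar\Delta/t^2 .
\end{equation}

\begin{lemma}[Fluctuation and drift]\label{lem:ito}
Let $g$ be holomorphic on $\{\|z\|<\rho'\}$, where $\rho'\ge1/C$. Suppose that
$g$ is real on $\R^p$, $g(0)=0$, $\nabla g(0)=0$ and $|\nabla g|\le C$. Put
$d_a(z)=\frac12\tr\{B_a\nabla^2g(z)\}$.
\begin{itemize}
\item[(a)] If $\bar\Delta\to0$, then $g(\zeta)=b+O_P(\bar\Delta^{1/2})$ for some
nonrandom $b$.
\item[(b)] Let $\cK\subset\{z\in\R^p:\|z\|\le\rho'/2\}$ be a Borel set, and put
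\[
\mathcal D=\sum_i1\{\zeta_{i-1}\in\cK\}\,\frac{d_{A_i}(\zeta_{i-1})}{n_{A_i}} .
\]
There are variables $\mathcal M,\mathcal T$ with $\E\mathcal M=0$,
$\E\mathcal M^2\le C(\bar\Delta+\bar\Delta^2)$ and
$\E|\mathcal T|\le C\bar\Delta^{3/2}$, such that
$g(\zeta)=\mathcal D+\mathcal M+\mathcal T$ whenever all $\zeta_i$ lie in $\cK$.
Moreover $|\mathcal D|\le2\max_a\sup_{\cK}|d_a|$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Cauchy's estimates to $\nabla g$. For $\|z\|\le\rho'/2$ they give
\begin{equation}\label{eq:cauchy}
|\nabla g(z)|\le C\|z\|,\quad |D^2g(z)[v,w]|\le C\|v\||w|,\quad
|D^3g(z)[v,v,v]|\le C\|v\|^2|v| .
\end{equation}

(a) Take a smooth $\chi:\R\to[0,1]$ equal to $1$ on $[0,\eta]$ and to $0$ on
$[2\eta,\infty)$. Define
\[
\mathcal R(z)=\chi(|z_s|/\sqrt{n_0})\,z_s+\chi(|z_f|/\sqrt n)\,z_f,\qquad z\in\R^p.
\]
For a small constant $\eta$, \eqref{eq:norm} shows that
$\|\mathcal R(z)\|\le\min(\|z\|,\rho'/2)$, and that $\mathcal R(z)=z$ when
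$\|z\|\le\eta$. The derivative of $\mathcal R$ is block diagonal and bounded, so
it is bounded in both norms. Also
\[
|D^2\mathcal R(z)[v,v]|\le C\big(|v_s|^2/\sqrt{n_0}+|v_f|^2/\sqrt n\big)\le C\|v\||v| .
\]
Hence $\tilde g=g\circ\mathcal R$ satisfies $|\nabla\tilde g(z)|\le C\|z\|$ and
$|D^2\tilde g(z)[v,v]|\le C\|v\||v|$ on all of $\R^p$. The Efron--Stein inequality
\cite[Theorem 3.1]{blm} and Taylor's formula give
\begin{align*}
\Var\,\tilde g(\zeta)&\le\sum_i\E\{\tilde g(\zeta)-\tilde g(\zeta-Y_i)\}^2\\
&\le2\sum_i\E\{\nabla\tilde g(\zeta-Y_i)^TY_i\}^2+C\sum_i\E\|Y_i\|^2|Y_i|^2 .
\end{align*}
Since $Y_i$ is independent of $\zeta-Y_i$, the $i$th term of the first sum is at
most $C\bar\Delta|\Cov(Y_i)|_{\op}$. By \eqref{eq:mom} and \eqref{eq:mom2}, the
variance is $O(\bar\Delta)$. Take $b=\E\tilde g(\zeta)$. By \eqref{eq:doob},
$\tilde g(\zeta)=g(\zeta)$ with probability tending to one.

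(b) We telescope, as in Lindeberg's method. Let
\[
\mathcal M=\sum_i1\{\zeta_{i-1}\in\cK\}\Big[\nabla g(\zeta_{i-1})^TY_i
+\tfrac12Y_i^T\nabla^2g(\zeta_{i-1})Y_i-\frac{d_{A_i}(\zeta_{i-1})}{n_{A_i}}\Big].
\]
The summands are martingale differences. The bound on $\E\mathcal M^2$ follows
from \eqref{eq:mom}, \eqref{eq:mom2} and \eqref{eq:cauchy}. If all
$\zeta_i\in\cK$, expand each $g(\zeta_i)-g(\zeta_{i-1})$ to second order, and let
$\mathcal T$ be the sum of the remainders. Otherwise let $\mathcal T=0$. Then
$|\mathcal T|\le C\sum_i\|Y_i\|^2|Y_i|$, and \eqref{eq:mom2} applies. The last
claim holds because $\sum_i1/n_{A_i}\le2$.
\end{proof}

\begin{lemma}[Effect of a tiny target sample]\label{lem:tiny}
There is $c_1=c_1(K,M)>0$ such that the following holds. If
$|\xi_f|^2+W+n_0\le c_1n$, then the profile likelihood has a unique maximizer
$\hat f\in\cF$, and
\[
|\hat f-\phi(\xi_f)_f|\le C(W+n_0)/\sqrt n .
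\]
\end{lemma}

\begin{proof}
Up to a constant, the profile likelihood at $f\in\cF$ is
\[
\ell_P(f)=\xi_f^Tf-G_1(f)+\cW(f),\qquad
\cW(f)=\sup_{s\in\cS}\{\xi_s^Ts-G_0(s+f)\}.
\]
The function $\cW$ is concave, and $\cW(0)=W$. By \eqref{eq:norm}, there is a
constant $c_2>0$ such that $\|f\|\le\rho$ on the ball
$\mathbb D=\{f\in\cF:|f|\le c_2\sqrt n\}$.

For $f\in\mathbb D$, the choice $s=0$ and Lemma~\ref{lem:inv} give
$\cW(f)\ge-G_0(f)\ge-n_0$. Concavity then gives
\[
\cW(f)\le2\cW(0)-\cW(-f)\le2W+n_0 .
\]
A concave function with these bounds on $\mathbb D$ is nowhere $+\infty$. It is
also Lipschitz on $\mathbb D/2$, with a constant $\tau\le C(W+n_0)/\sqrt n$.

By Lemma~\ref{lem:inv} and \eqref{eq:B}, $G_1$ is $c_3$-strongly convex on
$\mathbb D$, where $c_3=1/(2+2M)$. Thus, on $\mathbb D/2$,
\[
\ell_P(f)-\ell_P(0)\le(|\xi_f|+\tau)|f|-c_3|f|^2/2 .
\]
For small $c_1$, the right side is negative on the boundary of $\mathbb D/2$. So
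the concave function $\ell_P$ has a unique global maximizer $\hat f$, and it lies
inside $\mathbb D/2$. Optimality gives $|\xi_f-\nabla G_1(\hat f)|\le\tau$.

Now repeat the argument with $\xi_s$ replaced by $0$. Since $G_0\ge0$, the value
$W$ is replaced by $0$. For small $c_1$ we have $\|\xi_f\|<\rho$, so the new
maximizer is $\phi(\xi_f)_f$. Subtract the two optimality conditions and use
strong convexity.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
By (B1), $\sum_i\E|u^TY_i|^3\le C\sum_an_a\|u\|_a^3\le C\|u\|$. This is at most
$C/\sqrt{n_0}$, and at most $C/\sqrt n$ for fast $c$. Lyapunov's theorem gives
$Z_c\dto N(0,1)$.

Put $F(z)=u^T\phi(z)$ and $R(z)=F(z)-u^Tz$. By Lemma~\ref{lem:inv}, $g=R$
satisfies the hypotheses of Lemma~\ref{lem:ito}. By part (a) of that lemma, it
suffices to show that in Case I or Case II
\begin{equation}\label{eq:reduce}
\cE_c=Z_c+R(\zeta)+o_P(1),\qquad \bar\Delta\to0 .
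\end{equation}

{\bf Condition (i).} Use Case I. By \eqref{eq:doob}, $\|\xi\|<\rho$ with
probability tending to one. On that event $\cE_c=Z_c+R(\xi)$ exactly. This also
gives the stated rate.

{\bf Condition (ii).} Split the sequence of problems in two. On the part where
$n_0>\sqrt{r+1}\,n^{1/4}$, we have $(r+1)/n_0\to0$, and the previous step
applies. On the other part $n_0=o(\sqrt n)$, and we use Case II. Since
$\E|\xi_f|^2\le p=o(n)$, Lemma~\ref{lem:tiny} gives $\cE_c=F(\xi_f)+o_P(1)$.

Write $\xi_f=\xi_1+\omega$, where $\omega=(\xi_0)_f$. The vector $\omega$ is
independent of $\xi_1$, and $\Cov(\omega)\preceq M(n_0/n_1)\Id$. By
\eqref{eq:cauchy} and \eqref{eq:norm}, with probability tending to one,
\[
|R(\xi_f)-R(\xi_1)|\le|\nabla R(\xi_1)^T\omega|+C|\omega|^2/\sqrt n .
\]
The right side is $O_P(\sqrt{n_0/n}+n_0p/n^{3/2})=o_P(1)$. Since
$u^T\xi_f=Z_c$, this proves \eqref{eq:reduce}.
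\end{proof}

\subsection{Proof of Theorem \ref{thm:shift} and Corollary \ref{cor:fixed}}

The Hilbert--Schmidt bound on third moments used below also appears in stochastic
localization \cite{eldan} and in strong self-concordance \cite{llv}.

\begin{proof}[Proof of Theorem \ref{thm:shift}]
Apply Lemma~\ref{lem:ito}(b) to $g=R$ and $\cK=\{\|z\|\le\rho/2\}$. Under (B3),
use the radius $\min(\rho,\rho_0)/2$. By \eqref{eq:doob}, all partial sums lie in
$\cK$ with probability tending to one. Since $b_c$ is nonrandom and
$|B_a|_{\op}\le1$,
\[
|b_c|\le\sup_{z\in\cK}|\nabla^2F(z)|_*+o(1),
\]
where $|\cdot|_*$ is the nuclear norm.

Fix $z\in\cK$, and put $\delta=\phi(z)$ and $v=D\phi(z)u$. Differentiating
$\nabla G\circ\phi=\mathrm{id}$ twice gives
\begin{equation}\label{eq:hess}
\nabla^2F(z)=-D\phi(z)\Big\{\sum_aD^3G_a(\delta)[v]\Big\}D\phi(z).
\end{equation}
So $|\nabla^2F(z)|_*\le4\sum_a|D^3G_a(\delta)[v]|_*$. By \eqref{eq:third},
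$D^3G_a(\delta)[v]=B_a^{1/2}E_aB_a^{1/2}$ with $|E_a|_{\op}\le C\|v\|_a$. Hence
\begin{equation}\label{eq:nuc1}
|D^3G_a(\delta)[v]|_*\le C\|v\|_a\tr B_a .
\end{equation}

Under (B3), write $Y^{(a)}-\E_\delta Y^{(a)}=P\tilde U$, where $\E_\delta$ is the
tilted expectation. Then $n_aPP^T=\nabla^2G_a(\delta)\preceq2B_a$, and
\[
D^3G_a(\delta)[v]=n_aP\,\Upsilon P^T,\qquad
\Upsilon=\E_\delta\big[(v^TP\tilde U)\tilde U\tilde U^T\big].
\]
For symmetric $\Omega$, the Cauchy--Schwarz inequality and (B3) give
\[
\tr(\Upsilon\Omega)=\Cov_\delta(v^TP\tilde U,\tilde U^T\Omega\tilde U)
\le L|P^Tv||\Omega|_{\HS}.
\]
Thus $|\Upsilon|_{\HS}\le\sqrt2L\|v\|_a$, and
\begin{equation}\label{eq:nuc2}
|D^3G_a(\delta)[v]|_*\le n_a|P|_{\op}|P|_{\HS}|\Upsilon|_{\HS}
\le CL\|v\|_a\sqrt{\tr B_a}.
\end{equation}

In general $\|v\|_a\le2/\sqrt{n_a}$. Insert this, \eqref{eq:B} and $\tr B_1\le p$
into \eqref{eq:nuc1} and \eqref{eq:nuc2} to obtain \eqref{eq:b1} and
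\eqref{eq:b2}. For fast $c$, use instead $\|v\|_a\le2\|u\|\le C/\sqrt n$ and
$\tr B_a\le p$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
Theorems~\ref{thm:main}(i) and \ref{thm:shift} give $\cE_c\dto N(0,1)$ for every
$c$. Let the columns of $P_f$ be a basis of $\{v:P_s^TI_0v=0\}$. The basis
$(P_s,P_f)$ makes $H$ block diagonal, so
\[
H^{-1}=n_0^{-1}P_s(P_s^TI_0P_s)^{-1}P_s^T+P_f\{P_f^T(n_0I_0+n_1I_1)P_f\}^{-1}P_f^T .
\]
Here $P_f^TI_1P_f$ is positive definite. This gives the limit of $n_0\sigma_c^2$.
For fast $c$ the first term does not contribute, and
$n\sigma_c^2\to\sup_{v\notin\mathbb S}(c^Tv)^2/v^TI_1v=c^TI_1^+c$. The
Cram\'er--Wold device completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}

\begin{proof}
Let $X$ have two independent blocks with sufficient statistics $S_1$ and $S_2$.
Take $T=S_2$ and $\beta_*=0$, so that (B2) holds with $M=1$. The likelihood
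separates in $\lambda_1$, $\lambda_2$ and $\lambda_2+\beta$. Thus
$\hat\lambda_1$ is a one-sample MLE from $n$ observations, and $\hat\lambda_2$ is
a one-sample MLE from $n_0$ observations. For $(m,\nu)=(p,n)$ we study the first
block, and for $(m,\nu)=(r,n_0)$ the second. We give the other block dimension
one. It remains to exhibit one-sample families of dimension $m-O(1)$, with $\nu$
observations.

{\bf Parts (a) and (b).} Let $V_0$ be Bernoulli$(1/2)$, and let
$V|V_0\sim N(0,V_0\Id_{m'})$, where $m'=m-O(1)$. Use the exponential family
generated by $(V_0,V)$, with true parameter $0$. A centered linear combination is
a sum of two uncorrelated terms. Each term is sub-Gaussian on the scale of its
standard deviation, so (B1) holds.

Up to a constant, the log-partition function is $\log\{1+\exp(t_0+|t|^2/2)\}$.
Hence
\[
\hat t_0=\operatorname{logit}\bar V_0-\frac{|\bar V|^2}{2\bar V_0^2}
=\operatorname{logit}\bar V_0-\frac{\chi^2_{m'}}{2\nu\bar V_0},
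\]
where $\chi^2_{m'}$ is independent of $\bar V_0$. For the contrast $t_0$, we have
$\sigma_c=2/\sqrt\nu$ and $\bar V_0=(1+Z_c/\sqrt\nu)/2$. So for $m=O(\nu)$,
\[
\cE_c=-\frac m{2\sqrt\nu}+\Big(1+\frac m{2\nu}\Big)Z_c
-\frac{\chi^2_{m'}-m'}{2\sqrt\nu}+o_P(1).
\]
Both parts follow.

{\bf Part (c).} Take $m'=m-O(1)$ independent exponential variables with true
rates $1$. Let $c$ give the sum of the rates. Under every tilt the standardized
coordinates are independent centered standard exponentials, up to sign. So (B1)
and (B3) hold with absolute constants. The MLE of the $j$th rate is $1/\bar X_j$,
and
\[
\cE_c-Z_c=\sqrt{\frac\nu{m'}}\sum_j\frac{(\bar X_j-1)^2}{\bar X_j}.
\]
The summands are independent, with mean $1/(\nu-1)$ and variance $O(\nu^{-2})$.
Hence $\cE_c-Z_c\to\sqrt\kappa$ in probability.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ising}}

\begin{proof}
Constants now depend only on $\bar h$, and $\gamma\le1/4$ is chosen small. We use
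the linear reparameterization $\vartheta=(h^0,h^1,J)$, with $h^0=h$ and
$h^1=h+\beta$. Then $\mathbb S$ consists of the $h^0$ directions, so every edge
is fast. Put $\epsilon_a=n_a/n$.

Matrices $\Omega$ below are symmetric with zero diagonal, and are identified with
vectors indexed by edges. For a tuple of vectors and one such matrix, let
$\|\cdot\|_{\row}$ be the maximum of the sup norms of the vectors and of
$\max_j\sum_l|\Omega_{jl}|$.

{\bf Step 1: complex parameters.}
This step is an induction of the kind used for zeros of partition functions; see
\cite{barvinok}. Consider one Ising model with complex parameters satisfying
\begin{equation}\label{eq:region}
|\mathrm{Im}\,h_j|+\sum_l|J_{jl}|<\pi/4\qquad\text{for all }j .
\end{equation}
We claim that its partition function $\mathcal Z$ is nonzero, and that
$m_j=\partial\log\mathcal Z/\partial h_j$ satisfies
\begin{equation}\label{eq:tanh}
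m_j=\tanh(h_j+g_j),\qquad |g_j|\le\sum_l|J_{jl}|,\qquad |m_j|\le1 .
\end{equation}
Here $g_j$ is holomorphic and does not depend on $h_j$.

We use induction on $N$, and the fact that $\cosh w\ne0$ and $|\tanh w|\le1$ when
$|\mathrm{Im}\,w|\le\pi/4$. This fact settles $N=1$. Fix $j$. For $t\in[-1,1]$,
let $\mathcal Z_t$ and $m_l^{(t)}$ refer to the model on the other spins with
fields $h_l+tJ_{jl}$. That model satisfies \eqref{eq:region}. Hence
$\mathcal Z_t\ne0$, and $\mathcal Z_1/\mathcal Z_{-1}=e^{2g_j}$ with
\[
g_j=\frac12\int_{-1}^1\sum_lJ_{jl}m_l^{(t)}\,dt .
\]
So $|g_j|\le\sum_l|J_{jl}|$, and
$\mathcal Z=e^{h_j}\mathcal Z_1+e^{-h_j}\mathcal Z_{-1}
=2\mathcal Z_{-1}e^{g_j}\cosh(h_j+g_j)$. The claim follows.

Let $\Gamma_{jl}=\partial m_j/\partial h_l$ for $j\ne l$. For real parameters
these are the covariances. Put $\mu(h,J)=(m,\Gamma)$. The sum
$\sum_l|\Gamma_{jl}|$ is a derivative of $m_j$ in a direction of sup norm at most
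one. So Cauchy's estimates bound $\mu$, $D\mu$ and $D^2\mu$ in
$\|\cdot\|_{\row}$ by absolute constants, on the region \eqref{eq:region} with
$1/2$ in place of $\pi/4$. At $J=0$, with $s_j=1-\tanh^2h_j$,
\begin{equation}\label{eq:J0}
D\mu\,(v,\Omega)=\big(\,(s_j(v+\Omega m)_j)_j,\ (s_js_l\Omega_{jl})_{j<l}\,\big).
\end{equation}

{\bf Step 2: assumptions (B0--2).}
Assumption (B0) is clear. Let $(m^a,\Gamma^a)$ be the true moments in population
$a$. Let $\tilde S_a$ have coordinates $x_j-m^a_j$ and
$(x_j-m_j^a)(x_l-m_l^a)-\Gamma^a_{jl}$, and let $\Sigma_a$ be its covariance
matrix. Then
\[
\Sigma_a(v,\Omega)=D\mu\,(v-\Omega m^a,\Omega),
\]
with $D\mu$ taken at the true parameters of population $a$. By \eqref{eq:J0},
$\Sigma_a$ is within $C\gamma$ of the diagonal matrix with entries $s_j$ and
$s_js_l$, in the operator norm of $\|\cdot\|_{\row}$. The spectral norm of a
symmetric matrix is at most any of its operator norms. So for small $\gamma$,
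\begin{equation}\label{eq:Sigma}
\|\Sigma_aw\|_{\row}\le C\|w\|_{\row},\qquad C^{-1}\Id\preceq\Sigma_a\preceq C\,\Id .
\end{equation}
For a direction with edge part $\Omega$, the left side of (B2) is therefore at
most $C|\Omega|^2$, while $v^TI_1v\ge|\Omega|^2/C$. This proves (B2) and
$\sigma_c^2\le C/n$. Also $\sigma_c^2\ge1/n$, because $\Var(X_jX_l|A=a)\le1$.

For (B1) we use \cite[Theorem 2.2]{akps} in degree two. It applies to bounded
fields and row sums of $|J_{jl}|$ bounded away from $1$. For $w=(v,\Omega)$, it
gives
\[
P(|w^T\tilde S_a|\ge t)\le2\exp\Big\{-\frac1C\min\Big(
\frac{t^2}{|v|^2+|\Omega|_{\HS}^2},\frac t{|\Omega|_{\op}}\Big)\Big\}.
\]
Together with \eqref{eq:Sigma}, this is (B1).

{\bf Step 3: the bound $\E W\le2N$.}
Fix the true $J$ and allow arbitrary real fields. By \eqref{eq:tanh} and Cauchy's
estimate for $g_j$,
\[
\sum_{l\ne j}|\Gamma_{jl}|\le(1-m_j^2)\frac{\gamma}{\pi/4-\gamma}\le\frac{1-m_j^2}2 .
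\]
Diagonal dominance gives $\Cov(X)\succeq\frac12\mathrm{diag}(1-m_j^2)$. Let
$\Lambda^*$ be the convex conjugate of $s\mapsto\log\E[e^{s^TX}|A=0]$. On
$(-1,1)^N$ its Hessian is an inverse covariance matrix, so
$\nabla^2\Lambda^*(x)\preceq2\,\mathrm{diag}\{1/(1-x_j^2)\}$.

Along $x(t)=m^0+t(x-m^0)$, concavity gives $1-x_j(t)^2\ge(1-t)\{1-(m_j^0)^2\}$.
Since $\Lambda^*$ and its gradient vanish at $m^0$, Taylor's formula with
integral remainder yields
\[
\Lambda^*(x)\le2\sum_j\frac{(x_j-m_j^0)^2}{1-(m^0_j)^2}.
\]
This extends to $[-1,1]^N$ by lower semicontinuity. Now $W$ equals $n_0\Lambda^*$
evaluated at the target sample mean, so $\E W\le2N$. Thus $N^2/n\to0$ implies
condition (ii) of Theorem~\ref{thm:main}, and \eqref{eq:reduce} holds.

{\bf Step 4: the estimator as a function of moments.}
Define
\[
\Phi(\vartheta)=\big(m(h^0,J),\ m(h^1,J),\
\epsilon_0\Gamma(h^0,J)+\epsilon_1\Gamma(h^1,J)\big).
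\]
By \eqref{eq:J0}, $D\Phi$ at $(h^0_*,h^1_*,0)$ is triangular, and its inverse is
bounded in $\|\cdot\|_{\row}$. Since $D^2\Phi$ is bounded, the same is true of the
inverse at $\vartheta_*$ for small $\gamma$. The contraction principle then gives
a constant $\rho_1>0$ and a holomorphic map $\Xi$ on $\{\|y\|_{\row}<\rho_1\}$
with
\[
\Phi(\Xi(y))=\Phi(\vartheta_*)+y,\qquad \Xi(0)=\vartheta_* .
\]
The map $\Xi$ is real for real $y$, and $D\Xi$ is bounded. Let $\mathcal J(y)$ be
the chosen edge coordinate of $\Xi(y)-\vartheta_*$.

The function $\mathcal J$ depends weakly on its first argument:
\begin{equation}\label{eq:weak}
|D\mathcal J(y)[(v,0,0)]|\le C\epsilon_0|v|_\infty .
\end{equation}
To see this, note that $\partial m/\partial h$ is close to a diagonal matrix for
small $\gamma$ and $\rho_1$. So at $\Xi(y)$ we can solve
$(\partial m/\partial h^0)v'=v$ with $|v'|_\infty\le C|v|_\infty$. Then
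$D\Phi\,(v',0,0)=(v,0,\epsilon_0\Omega')$ with
$\|\Omega'\|_{\row}\le C|v|_\infty$. Hence
$D\Xi\,(v,0,0)=(v',0,0)-\epsilon_0D\Xi\,(0,0,\Omega')$, which proves
\eqref{eq:weak}.

Define $L_0(v,\Omega)=(v/n_0,0,\Omega/n)$ and $L_1(v,\Omega)=(0,v/n_1,\Omega/n)$.
There is a linear bijection $z\mapsto y(z)=(y^0,y^1,\Omega)$ with
$y(Y^{(a)})=L_a\tilde S_a$ for $a=0,1$. Indeed, centering the products subtracts
fixed linear combinations of the scores of $h^0$ and $h^1$ from the score of $J$.
Since $\Cov(\xi)=\Id$, \eqref{eq:Sigma} gives
\[
|z|^2\asymp n_0|y^0|^2+n_1|y^1|^2+n|\Omega|^2 .
\]
Also $\cF=\{z:y^0(z)=0\}$. Define the quadratic map $q$, with values in $\cF$, by
\[
y(q(z))=\Big(0,\,0,\,\big(\textstyle\sum_a\epsilon_ay^a_j(z)y^a_l(z)\big)_{j<l}\Big).
\]
Then
\begin{equation}\label{eq:q}
|q(z)|\le\frac C{\sqrt n}\sum_an_a|y^a(z)|^2,\qquad
\|q(z)\|\le C\|z\|^2,\qquad |Dq(z)|_{\op}\le C\|z\| .
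\end{equation}
So $g(z)=F(z+q(z))-u^Tz$ satisfies the hypotheses of Lemma~\ref{lem:ito} for some
constant $\rho'$. Since $\E\,n_a|y^a(\zeta)|^2\le N$,
\begin{equation}\label{eq:gR}
g(\zeta)-R(\zeta)=O_P(N/\sqrt n)\qquad\text{when }\bar\Delta\to0 .
\end{equation}

The vector $\nabla G(\delta)$ is the mean of $\xi$ under $\vartheta$. Computing
the mean of $y(\xi)$ shows that the equation $\nabla G(\delta)=z+q(z)$ is
equivalent to $\Phi(\vartheta)=\Phi(\vartheta_*)+y(z)$. Real solutions are unique
by strict convexity. Therefore, for real $z$ with $\|z\|<\rho'$ and
$\|y(z)\|_{\row}<\rho_1$,
\begin{equation}\label{eq:ident}
g(z)+u^Tz=\mathcal J(y(z))/\sigma_c .
\end{equation}

{\bf Step 5: summing over matchings.}
For $\|y\|_{\row}\le\rho_1/2$, put
$\mathcal B(w,w')=n_aD^2\mathcal J(y)[L_aw,L_aw']$. Then
\[
|\mathcal B(w,w')|\le C\|w\|_{\row}\|w'\|_{\row}/n .
\]
For $a=1$ this is Cauchy's estimate. For $a=0$, Cauchy's estimate applied to
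\eqref{eq:weak} gives the factor
$Cn_0\{\epsilon_0/n_0^2+\epsilon_0/(n_0n)+1/n^2\}\le C/n$.

By \eqref{eq:ident}, at $y=y(z)$ we have
\[
2\sigma_cd_a(z)=\E\,\mathcal B(\tilde S_a,\tilde S_a)
=\sum_e\mathcal B(\Sigma_a1_e,1_e),
\]
where $1_e$ runs over the coordinate vectors of the vertices and the edges.
Partition these coordinates into $N+1$ classes. One class holds the vertices. The
others hold the edges $\{j,l\}$ with a given value of $j+l$ modulo $N$, so each
of them is a matching.

Let $w$ have independent random signs on one class and zeros elsewhere. Then
$\|w\|_{\row}\le1$, and the sum over that class equals
$\E\,\mathcal B(\Sigma_aw,w)$. By \eqref{eq:Sigma}, this is $O(1/n)$. Hence
$|d_a|\le CN/\sqrt n$. The bound holds for complex $y$, and the last sum is
holomorphic in $y$. With the Schwarz lemma we obtain
\begin{equation}\label{eq:da}
|d_a(z)|\le\frac{CN}{\sqrt n},\qquad
|d_a(z)-d_a(0)|\le\frac{CN}{\sqrt n}\|y(z)\|_{\row}
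\end{equation}
on $\cK_\eta=\{z\in\R^p:\|z\|\le\rho'/2,\ \|y(z)\|_{\row}\le\eta\}$, for every
$\eta\le\min(\rho_1/2,1)$.

{\bf Step 6: proof of (a).}
A row sum of absolute values is a maximum over at most $2^N$ choices of signs.
For a fixed row and fixed signs, the increments of the edge part of $y(\zeta_i)$
are bounded by $5N/n$. By \eqref{eq:Sigma}, their variances sum to at most
$CN/n$. Apply the maximal form of Bernstein's inequality to these sums,
Kolmogorov's inequality to the vector parts, and \eqref{eq:doob}. We get
\begin{equation}\label{eq:exit}
P(\text{some }\zeta_i\notin\cK_\eta)\le
N2^Ne^{-n\eta^2/(CN)}+\sum_a\frac N{n_a\eta^2}+C\bar\Delta ,
\end{equation}
where $a$ runs over the samples in use.

Fix $\eta$ and let $N^2/n\to0$. The right side tends to zero in both cases of
\eqref{eq:reduce}, since $N/n_0\to0$ in Case I. Lemma~\ref{lem:ito}(b) and
\eqref{eq:da} give $g(\zeta)=o_P(1)$. By \eqref{eq:gR} and \eqref{eq:reduce},
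$\cE_c=Z_c+o_P(1)$. This proves (a).

{\bf Step 7: proof of (b).}
We first compute the leading bias term, which is that of Cox and Snell
\cite{cox}. Put $t=\tanh J_{12}$ and $\psi=(x_1x_2-t)/\sqrt{1-t^2}$. Linear and
quadratic statistics are uncorrelated, and $x_1x_2$ is uncorrelated with every
other statistic. Hence
\[
u^TY^{(a)}=\psi/\sqrt n,\qquad |Y^{(a)}|^2=Q_1/n_a+Q_2/n .
\]
Here $Q_1$ and $Q_2$ are the sums of squares of orthonormal bases of the linear
statistics and of the centered products. Explicitly,
\[
Q_1=Q_0+N-2,\qquad Q_2=\psi^2+(N-2)Q_0+\tbinom{N-2}2,\qquad
Q_0=\frac{1+x_1x_2}{1+t}+\frac{1-x_1x_2}{1-t}.
\]
We have $\E\psi Q_0=\E\psi^3=-2t/\sqrt{1-t^2}=-2\sinh J_{12}$. So \eqref{eq:hess}
gives
\[
\tfrac12\tr\nabla^2F(0)=-\tfrac12\sum_an_a\E\big[u^TY^{(a)}|Y^{(a)}|^2\big]
=\frac{(N+1)\sinh J_{12}}{\sqrt n}.
\]
Moreover $u^Tq(z)=\sqrt n\sum_a\epsilon_ay_1^ay_2^a/\sqrt{1-t^2}$, so
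$\E|u^Tq(\xi)|\le C/\sqrt n$. Consequently
\[
d_0(0)+d_1(0)=\tfrac12\tr\nabla^2F(0)+\E\,u^Tq(\xi)\to\sqrt\kappa\sinh J_{12}.
\]

Work in Case I, where now $\bar\Delta\to\kappa/2$. Take $\eta=C_1\sqrt\kappa$ with
a large constant $C_1$; this is allowed for small $\kappa$. By \eqref{eq:exit},
all partial sums lie in $\cK_\eta$ outside an event of probability at most
$C\kappa+o(1)$. When they do, Lemma~\ref{lem:ito}(b) gives
\[
\cE_c=F(\xi)=Z_c+V+\mathcal T',\qquad V=\mathcal D+\mathcal M,
\]
where $\mathcal T'=\mathcal T+F(\xi)-F(\xi+q(\xi))$. By \eqref{eq:cauchy} and
\eqref{eq:q},
\[
|\mathcal T'|\le|\mathcal T|+|u^Tq(\xi)|+C\|\xi\||q(\xi)| .
\]
Since $\E|q(\xi)|^2\le CN^2/n$, the right side has mean at most $C\kappa+o(1)$.
By \eqref{eq:da} and \eqref{eq:exit},
\[
\E V=\sqrt\kappa\sinh J_{12}+O(\kappa)+o(1),\qquad \E V^2\le C\kappa+o(1).
\]

Let $\varphi(x)=\kappa^{-1/4}\sin(\kappa^{1/4}x)$. Then
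$|\varphi|\le\kappa^{-1/4}$, $|\varphi'|\le1$, and
\[
|\varphi(Z_c+V)-\varphi(Z_c)-V|\le\kappa^{1/4}|V|(|Z_c|+|V|).
\]
Combining these bounds gives
\[
\E\varphi(\cE_c)-\E\varphi(Z_c)=\sqrt\kappa\sinh J_{12}+O(\kappa^{3/4})+o(1),
\]
however $\cE_c$ is defined on the exceptional event. For small $\kappa$, the
right side stays away from zero. Since $Z_c\dto N(0,1)$, the error $\cE_c$ cannot
have that limit.
\end{proof}

\begin{thebibliography}{99}
\bibitem{akps} R. Adamczak, M. Kotowski, B. Polaczyk and M. Strzelecki. A note on
concentration for polynomials in the Ising model. \emph{Electron. J. Probab.} 24,
2019. arXiv:1809.03187.
\bibitem{andresen} A. Andresen and V. Spokoiny. Critical dimension in profile
semiparametric estimation. \emph{Electron. J. Stat.} 8, 2014. arXiv:1303.4640.
\bibitem{barvinok} A. Barvinok and N. Barvinok. More on zeros and approximation
of the Ising partition function. \emph{Forum Math. Sigma} 9, 2021.
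\bibitem{borell} C. Borell. Convex measures on locally convex spaces.
\emph{Ark. Mat.} 12, 1974.
\bibitem{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration
Inequalities}. Oxford University Press, 2013.
\bibitem{chang} W. Chang and A. K. Kuchibhotla. Sharp debiasing for smooth
functional estimation in Banach spaces. arXiv:2604.01470, 2026.
\bibitem{chen} Y.-C. Chen. On efficiency gains via augmenting a tiny sample with
a massive auxiliary sample. arXiv:2608.26610, 2026.
\bibitem{cox} D. R. Cox and E. J. Snell. A general definition of residuals.
\emph{J. R. Stat. Soc. B} 30, 1968.
\bibitem{eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a
stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 2013.
\bibitem{klartag} B. Klartag. Logarithmic bounds for isoperimetry and slices of
convex sets. \emph{Ars Inven. Anal.}, 2023.
\bibitem{kl} V. Koltchinskii and M. Li. Functional estimation in high-dimensional
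and infinite-dimensional models. arXiv:2310.16129, 2023.
\bibitem{klounici} V. Koltchinskii and K. Lounici. Asymptotics and concentration
bounds for bilinear forms of spectral projectors of sample covariance.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 52, 2016.
\bibitem{llv} A. Laddha, Y. T. Lee and S. Vempala. Strong self-concordance and
sampling. \emph{Proc. 52nd ACM STOC}, 2020.
\bibitem{mammen} E. Mammen. Asymptotics with increasing dimension for robust
regression with applications to the bootstrap. \emph{Ann. Statist.} 17, 1989.
\bibitem{portnoy} S. Portnoy. Asymptotic behavior of likelihood methods for
exponential families when the number of parameters tends to infinity.
\emph{Ann. Statist.} 16, 1988.
\bibitem{radchenko} P. Radchenko. Mixed-rates asymptotics. \emph{Ann. Statist.}
36, 2008.
\bibitem{zhang} A. G. Zhang and J. Chen. Optimal estimation under a
semiparametric density ratio model. arXiv:2309.09103, 2023.
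\end{thebibliography}

\end{document}
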